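# Robust Matrix Completion up to the Optimal Corruption Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust matrix completion, a learner sees a few entries of a low-rank matrix, some of them altered, and must recover the whole matrix. We study an adversary who knows both the matrix and the sample, and who may replace an $\alpha$ fraction of the observed entries in every row and column. Existing polynomial-time guarantees for rank $r$ require $\alpha=O(1/r)$, even for Gaussian factors. We show that for every fixed rank the threshold is $1/4$. Below it, a polynomial-time algorithm recovers every entry of an $n\times n$ matrix from $O(n\log n)$ random observations, provided the factors are drawn from distributions that give no mass to hyperplanes. Above it, recovery is impossible already for Gaussian factors. The algorithm needs no initial guess, and it alternates a trimmed local fit with a global consistency search. We also treat growing rank. For Gaussian factors and any condition number, a semidefinite program tolerates $\alpha=1/50$ from $\tilde O(nr^2)$ observations, and hence for ranks up to about $\sqrt n$.

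## 1 Introduction

In matrix completion [1], one must infer a low-rank matrix from a small sample of its entries. When some sampled entries are arbitrarily wrong, the task is called robust matrix completion, and its fully observed case is robust principal component analysis [2, 3]. The basic measure of robustness is the largest fraction of wrong entries that an efficient algorithm can survive. If the errors fall at random locations, convex programming tolerates a constant fraction of them [2, 5].

We are concerned with errors whose locations are chosen by an adversary. Such an adversary could erase a whole row, so the standard model limits it to an $\alpha$ fraction of each row and each column. Convex methods [3, 4, 5] and nonconvex methods [6, 7, 8] have both been analyzed in this model. The best of these guarantees require $\alpha\le c/(\mu r)$, where $r$ is the rank, $\mu\ge1$ is the incoherence parameter, and $c$ is a small constant. This order is optimal over all incoherent matrices.

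The matrices that force this bound, however, are themselves sparse, and they say little about a typical low-rank matrix. Much larger tolerances are known in special problems, including rank-one completion [10], ranking [11], and synchronization [12, 13], where the fraction $1/4$ appears as a natural limit. In each of those problems, one correct measurement determines the unknown at one end from the unknown at the other. This fails for scalar entries as soon as $r\ge2$. To our knowledge the following question has remained open:

> *What fraction of adversarial errors per row and column can be corrected efficiently in a typical rank-$r$ matrix, and must this fraction shrink as the rank grows?*

We determine the fraction for every fixed rank, and show that it need not vanish for ranks up to nearly $\sqrt n$. Specifically, we:

- design an algorithm that alternates a trimmed fit, which repairs badly estimated rows and columns, with a consistency search, which improves the accuracy of the others;
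- prove that for every fixed rank it tolerates any $\alpha<1/4$ in polynomial time, from $O(n\log n)$ observations and without incoherence or moment assumptions;
- show that no estimator tolerates any $\alpha>1/4$, even for Gaussian factors;
- establish that a semidefinite program tolerates $\alpha=1/50$, together with bounded noise, for Gaussian factors of rank up to order $\sqrt{n/\log n}$.

Appendices A and B discuss earlier work and credit the tools we borrow.

## 2 Matrix Completion with Locally Bounded Corruption

Consider a bipartite graph with a set $\mathcal I$ of $n$ rows, a set $\mathcal J$ of $n$ columns, and an edge set $\Omega$ of observed positions. Let $A\in\{0,1\}^{n\times n}$ be its biadjacency matrix, and let $\mathcal N_v$ be the neighbor set of a vertex $v$. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean or Frobenius norm and for cardinality.

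The graph is a **$(d,\lambda)$-expander** if all degrees lie in $[(1-\lambda)d,(1+\lambda)d]$ and
$$\|A-(d/n)\mathbf 1\mathbf 1^\top\|\le\lambda d .$$
Suppose each position is observed independently with probability $d/n$, where $d\ge\log n$. By the Chernoff and matrix Bernstein inequalities [27], the graph is then such an expander with $\lambda=O(\sqrt{\log n/d})$, with probability $1-O(1/n)$.

Each vertex $v$ has an unknown factor $x_v\in\mathbb R^{m\times r}$, and the target is
$$L_{ij}=x_ix_j^\top,\qquad i\in\mathcal I,\ j\in\mathcal J .$$
Ordinary matrix completion is the case $m=1$. The learner receives $Y_{ij}$ for $(i,j)\in\Omega$. These values equal $L_{ij}$ except on an unknown set $F\subseteq\Omega$ of **corrupted** edges, which contains at most $\alpha d$ edges at each vertex. The other edges are **honest**. The adversary chooses $F$ and the values on it after seeing the graph and the factors.

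Call a vertex $w$ **light** if $|x_w|\le1$. The factors are **$(s,\kappa)$-spread** if, for every vertex $v$ and every unit vector $h\in\mathbb R^r$, all but at most $sd$ neighbors $w$ of $v$ are light and satisfy $|x_wh|\ge\kappa$. Nothing is assumed about the exceptional neighbors. Three examples illustrate the model.

**Example 1 (Recommender Systems).** Rows are users, columns are items, and a rating is the inner product of two latent vectors in $\mathbb R^r$. Some ratings of every user and every item may be forged. If the latent vectors are sampled from densities, they are spread after rescaling (Theorem 3).

**Example 2 (Sensor Networks).** Squared distances between points $p_v\in\mathbb R^k$ factor as
$$|p_i-p_j|^2=\big\langle(|p_i|^2,-2p_i,1),\,(1,p_j,|p_j|^2)\big\rangle ,$$
so $r=k+2$. If the positions have a density, these vectors lie in any given proper subspace with probability zero, and Theorem 3 again applies.

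**Example 3 (Synchronization).** One observes $g_ig_j^\top$ for unknown orthogonal $D\times D$ matrices $g_v$. Here $m=r=D$, and the factors $g_v/\sqrt D$ are always $(0,D^{-1/2})$-spread.

## 3 Trimmed Fitting with Consistency Search

An **assignment** $z$ gives a matrix $z_v\in\mathbb R^{m\times r}$ to each vertex. The factors are identifiable only up to a change of basis. For invertible $G$, put
$$x_i^G=x_iG\ \ (i\in\mathcal I),\qquad x_j^G=x_jG^{-\top}\ \ (j\in\mathcal J),\qquad \chi(G)=\max\{\|G\|,\|G^{-1}\|\}.$$
Then $x_i^G(x_j^G)^\top=L_{ij}$. We call $z$ **$(G,\varepsilon,b)$-accurate** if at most $b$ light vertices have $|z_v-x_v^G|>\varepsilon$. The algorithm has one step for reducing $b$ and another for reducing $\varepsilon$.

**(i) Trimmed Fit.** A vertex cannot tell which of its edges are corrupted or which of its neighbors are badly estimated. It therefore ignores its $\lfloor d/4\rfloor$ largest residuals. Formally, $\mathrm{Trim}(z)$ gives row $i$ a matrix $x$ that minimizes the $(\lfloor d/4\rfloor+1)$-th largest of the numbers
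$$\|Y_{ij}-xz_j^\top\|_{\max},\qquad j\in\mathcal N_i,$$
where $\|\cdot\|_{\max}$ is the largest absolute entry. Columns are updated symmetrically and simultaneously. This step shrinks $b$, but it may multiply $\varepsilon$ by a constant.

**(ii) Consistency Search.** To gain accuracy, all vertices move together. The step $\mathrm{Search}(y,\varepsilon,\Gamma,\theta)$ takes a fixed finite $\theta$-net $\Lambda$ inside the unit ball of $\mathbb R^{m\times r}$ and considers assignments with $z_v\in y_v+\varepsilon\Lambda$. An edge **accepts** $z$ if
$$|z_iz_j^\top-Y_{ij}|\le3\Gamma\theta\varepsilon .$$
A vertex is **consistent** if at least $3d/4$ of its edges accept. Lemma 4 builds a polynomial-size list of these assignments, and the step returns a listed assignment with the most consistent vertices. This shrinks $\varepsilon$ by any desired constant factor, but it may lose a small fraction of the vertices.

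Each step repairs the loss caused by the other. The full algorithm uses constants $\Gamma,\theta_0,\theta,\varepsilon_0$ and a number of rounds $T$, all fixed in the proof of Theorem 2.

**Initialization:** Set $y(0)=\mathrm{Trim}(\mathrm{Search}(0,1,1,\theta_0))$.

**Refining:** For $t=0,\dots,T-1$, with $\varepsilon_t=2^{-t}\varepsilon_0$, set
$$y(t+1)=\mathrm{Trim}\big(\mathrm{Search}(y(t),\varepsilon_t,\Gamma,\theta)\big).$$

**Finishing:** Apply $\mathrm{Trim}$ to $y(T)$ another $\lceil\log_2n\rceil+1$ times, obtaining $\hat x$. Output $\hat L_{ij}=\hat x_i\hat x_j^\top$.

**Remark 1 (Computational Cost).** We count exact operations on real numbers, and treat singular value decomposition and semidefinite feasibility as polynomial-time primitives. A trimmed fit minimizes a residual bound $\tau$ over a union of faces of an arrangement of $O(m^2d)$ hyperplanes in the variables $(x,\tau)$. Enumerating these faces takes $d^{O(mr)}$ operations. The constants and the exponent in the total running time depend on the fixed parameters and are large.

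**Remark 2 (Incoherence Is Not Enough).** Let $m=1$, and let each standard basis vector of $\mathbb R^r$ be the factor of $n/r$ rows and $n/r$ columns. This matrix has optimal incoherence, yet only a $1/r$ fraction of each row and column is nonzero. An adversary with $\alpha=1/r$ can erase it even under full observation. Any rank-independent guarantee therefore needs a condition other than incoherence.

## 4 Recovery under Adversarial Corruption

We state the limit on all estimators first, and then the matching guarantee. Throughout, $\delta\in(0,1/4]$.

**Theorem 1 (Lower Bound).** *Fix $r$ and $\delta$, let $m=1$, and let the factors be independent standard Gaussian vectors. Let the graph be a fixed $(d,\delta)$-expander with $d\ge C\delta^{-2}\log n$, where $C$ is an absolute constant. If $\alpha\ge1/4+\delta$, there is an adversary against which every estimator has $|\hat L-L|\ge|L|/2$ with probability at least $1/2-o(1)$.*

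**Theorem 2 (Upper Bound).** *Fix $m,r,\delta$ and $\kappa\in(0,1]$, and set $s=\delta3^{-r}/40$. There is $\lambda>0$, depending only on $m,r,\delta,\kappa$, with the following property. Suppose the graph is a $(d,\lambda)$-expander, the factors are $(s,\kappa)$-spread, and $\alpha\le1/4-\delta$. Then for every $\zeta\in(0,1)$, the algorithm with $T=O(\log(n/\zeta))$ returns*
$$|\hat L_{ij}-L_{ij}|\le\zeta\,|x_i|\,|x_j|\qquad\text{for all }i\in\mathcal I,\ j\in\mathcal J$$
*in time $\mathrm{poly}(n)\log(2/\zeta)$.*

The hypotheses of Theorem 2 are deterministic. They hold for a broad class of random factors.

**Theorem 3 (Random Factors).** *Let the row factors be i.i.d. from a fixed distribution, and likewise the column factors. Suppose both distributions satisfy $\mathbf P(xh=0)=0$ for every $h\ne0$. Observe each position with probability $d/n$, independently of the other positions and of the factors. There is a constant $C$, depending on $\delta$ and the two distributions, such that if $d\ge C\log n$, then with probability $1-O(1/n)$ the conclusion of Theorem 2 holds simultaneously for all corruptions with $\alpha\le1/4-\delta$. The algorithm first rescales the data by a constant depending on $\delta$ and the distributions.*

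For Gaussian factors of any fixed rank, the statistical and polynomial-time thresholds are thus both exactly $1/4$. The order $n\log n$ of the sample is also necessary under independent sampling, since $o(n\log n)$ observations leave some row unseen.

**Sketch of Proofs:** Suppose an assignment fits three quarters of the observations at a vertex. Fewer than one quarter are corrupted, so it fits the true matrix on more than half. Expansion transfers this property from the observed pairs to all pairs (Lemma 6). We then find $r$ well-conditioned columns that are fitted by a common set of rows. On those rows, the assignment is close to the truth in a single basis $G$. Any two majorities overlap, so this basis propagates to nearly every vertex (Lemma 5). The resulting error is linear in the fitting tolerance, which lets a net of constant size make progress at every scale. Trimming then restores most of the lost vertices (Lemma 3). Appendix C contains the details.

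### 4.1 Growing Rank

The constants above deteriorate with $r$. A different algorithm avoids this at the price of a smaller value of $\alpha$. Here $m=1$, and honest observations may be noisy: $|Y_{ij}-L_{ij}|\le\sigma$ for a known $\sigma\ge0$.

**Theorem 4 (Rank-Independent Tolerance).** *There is an absolute constant $C$ with the following property. Let $U,V\in\mathbb R^{n\times r}$ each have i.i.d. standard Gaussian entries, with any dependence between $U$ and $V$. Independently, observe each position with probability $d/n$, where*
$$C(r+\log n)^2\log n\le d\le n .$$
*With probability $1-O(1/n)$, the following holds for every $\Theta\in\mathbb R^{r\times r}$, every noise pattern bounded by $\sigma$, and every corruption with $\alpha\le1/50$. For $L=U\Theta V^\top$, a semidefinite program of size $n^{O(1)}$ returns $\hat L$ with*
$$|\hat L-L|\le30\,\sigma n .$$
*In particular, $\hat L=L$ when $\sigma=0$. The exponent in the size is absolute.*

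**Remark 3 (The Restriction on the Rank).** Suppose we are given $W=[U,\,p]\,Q$, where $U$ is Gaussian, $Q$ is an unknown orthogonal matrix, and $p$ has at most $\alpha n$ nonzero entries. Then $WW^\top=UU^\top+pp^\top$ is a fully observed instance with $U=V$, and recovering $UU^\top$ reveals $\pm p$. This is the planted sparse vector problem. For constant $\alpha$ and general real entries, the polynomial-time methods we know of stop near $r=\sqrt n$ [25, 26]. This suggests a computational barrier, but does not prove one.

## 5 Conclusion

We studied matrix completion against an adversary with a budget in every row and column. For each fixed rank, alternating a trimmed fit with a consistency search reaches the optimal threshold $1/4$ on sparse samples. For Gaussian factors of rank up to nearly $\sqrt n$, a semidefinite program tolerates an absolute constant fraction. Neither algorithm is practical as it stands, and we have not shown that $1/4$ is efficiently attainable when the rank grows polynomially with $n$.

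## Appendix A: Related Work

Deterministic conditions for separating a low-rank matrix from a sparse one were introduced in [3] and sharpened in [4]. Missing entries were incorporated in [5], and fast nonconvex algorithms followed [6, 7, 8]. The method of [7] already discards large residuals within each row and column. In [9], genericity replaces incoherence, and the algorithm searches for clean $(r+1)\times(r+1)$ submatrices.

Positive rank-one matrices are treated in [10] by a trimmed alternating method. For ranking, [11] identifies $1/4$ as the identifiability threshold on random graphs. Guarantees for synchronization under adversarial corruption appear in [12, 13, 14]. Theorem 1 adapts the cut construction familiar from this literature.

Our proofs borrow several tools. The trimmed fit is least quantile regression [15], applied under a neighborhood budget as in resilient consensus [16]. Lemma 4 combines the partition method of [17] with a local-to-global correlation argument from [18]. The first step of Lemma 5 is a greedy form of dependent random choice [19].

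Theorem 4 follows the sum-of-squares strategy of searching for data with certified moments [21, 22]. Fourth-moment certificates for random subspaces go back to [23], and the use of a spectral gap to control sampled inner products appears in [24]. Comparing an array with structured rows to one with structured columns is reminiscent of bivariate low-degree testing [20].

## Appendix B: Comparison with Existing Results

The results of [4, 6, 8] tolerate $\alpha=O(1/(\mu r))$ for every incoherent matrix, and their algorithms are much faster than ours. For Gaussian factors, Theorem 3 raises the tolerance to the optimal constant at each fixed rank. Theorem 4 improves it by a factor of order $r$, which can be as large as $\sqrt{n/\log n}$. The approach of [9] needs fully observed submatrices, which a random sample of $O(n\log n)$ entries essentially lacks.

The problems in [10–14] have the group structure of the case $m=r$. There, the efficient ranking algorithm of [11] tolerates $O(\log d/\log n)$. The rotation algorithm of [13] tolerates $1/(D(D-1)+2)$, given a suitable initialization and a different graph condition. Theorem 2 covers that case on expanders, but its main content is the case $m<r$, where measurements cannot be composed along paths or checked around cycles.

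## Appendix C: Analysis

In Lemmas 1–6 we assume the hypotheses of Theorem 2, put $\gamma=\delta/30$, and take $\lambda\le\gamma$. Constants may depend on $m,r,\delta,\kappa$ without mention.

Every degree is at least $d/2$. Counting edges therefore shows that, for each unit $h$, all but $2sn$ vertices $w$ on each side are light and satisfy $|x_wh|\ge\kappa$. In particular, at most $4sn\le\gamma n$ vertices are not light.

**Lemma 1.** *Let $S$ consist of more than $sd$ neighbors of one vertex, or of more than $2sn$ vertices on one side. If a matrix $M$ with $r$ rows satisfies $|x_wM|\le t$ for all $w\in S$, then $\|M\|\le t/\kappa$ and $|M|\le\sqrt r\,t/\kappa$.*

**Proof of Lemma 1:** Assume $M\neq0$, and choose unit vectors $e,h$ with $Me=\|M\|h$. Some $w\in S$ has $|x_wh|\ge\kappa$, so $t\ge|x_wMe|\ge\kappa\|M\|$. The second bound holds because $M$ has rank at most $r$. ∎

**Lemma 2.** *(a) For a set $S$ on one side and $t>0$, at most $\lambda^2|S|/t^2$ vertices have more than $(|S|/n+t)d$ neighbors in $S$.*

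*(b) Split one side into at most $P$ classes. Then all but $P\lambda^2n/\gamma^2$ vertices on the other side have at most $(|S|/n+\gamma)d$ neighbors in every union $S$ of classes.*

**Proof of Lemma 2:** Put $D_v(S)=|\mathcal N_v\cap S|-d|S|/n$. Expansion gives $\sum_vD_v(S)^2\le\lambda^2d^2|S|$, which proves (a). Let $E_v$ be the sum of $|D_v(S)|$ over the classes $S$. By Cauchy–Schwarz, $\sum_vE_v^2\le P\lambda^2d^2n$. Every vertex with $E_v\le\gamma d$ has the property in (b). ∎

**Lemma 3.** *Let $\chi(G)\le\Gamma$, $\varepsilon\le\kappa/(2\Gamma)$, and $C_\Gamma=4m\sqrt r\,\Gamma^2/\kappa$. If $z$ is $(G,\varepsilon,b)$-accurate with $b\le\delta n/4$, then $z^+=\mathrm{Trim}(z)$ is $(G,C_\Gamma\varepsilon,b/8)$-accurate. If $b=0$, then $|z_v^+-x_v^G|\le C_\Gamma\varepsilon|x_v|$ for every vertex $v$.*

**Proof of Lemma 3:** Call $w$ inaccurate if $|z_w-x_w^G|>\varepsilon$. By Lemma 2(a) with $t=\delta/4$, at most $16\lambda^2b/\delta^2\le b/8$ vertices have more than $\delta d/2$ inaccurate light neighbors. It suffices to prove $|z_v^+-x_v^G|\le C_\Gamma\varepsilon|x_v|$ at every other vertex. By symmetry, take a row $i$.

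At most $\alpha d+\delta d/2+sd\le d/4$ edges at $i$ are corrupted or lead to an inaccurate neighbor. On every other edge, the candidate $x_i^G$ has residual at most $\tau=\Gamma|x_i|\varepsilon$. Hence the minimizer $z_i^+$ also has residual at most $\tau$ on all but $d/4$ edges.

There are thus at least $(1-\lambda)d-d/2>sd$ accurate neighbors $j$ on which both residuals are at most $\tau$. For these $j$, the difference $D=z_i^+-x_i^G$ satisfies $|z_jD^\top|\le2m\tau$, and so
$$|x_jG^{-\top}D^\top|\le2m\tau+\varepsilon\|D\| .$$
Lemma 1 gives $\|D\|\le\Gamma(2m\tau+\varepsilon\|D\|)/\kappa$. Since $\Gamma\varepsilon/\kappa\le1/2$, we get $\|D\|\le4m\Gamma\tau/\kappa$. The claim follows from $|D|\le\sqrt r\|D\|$. ∎

The next lemma constructs the list used by the search step.

**Lemma 4.** *Suppose each vertex has $q$ possible labels, and each edge accepts a given set of label pairs. Let $c_v(z)$ count the edges at $v$ that accept the labeling $z$. If $\lambda$ is small enough in terms of $q$, one can compute in time $n^{O_q(1)}$ a list of labelings with the following property. For every labeling $z^*$, some listed $z$ satisfies*
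$$\#\{v:c_v(z)<3d/4\}\le\#\{v:c_v(z^*)<(3/4+\gamma)d\}+\gamma n .$$

**Proof of Lemma 4:** Put $\tau=\gamma^{3/2}/(8q^2)$. For labels $a,b$, let $W^{ab}$ be the indicator matrix of the edges that accept $(a,b)$. Fix one such matrix $W$. It satisfies $0\le W\le A$ entrywise, so $\|W\|\le\|A\|\le2d$.

*Step 1: few singular values are large.* Suppose $W$ has $k\ge1$ singular values that are at least $\tau d$. Let $f_i,g_j\in\mathbb R^k$ be the rows of the matrices of corresponding left and right singular vectors. Then $\sum_i|f_i|^2=\sum_j|g_j|^2=k$ and
$$k\tau d\le\sum_{i,j}W_{ij}\langle f_i,g_j\rangle\le\sum_\Omega|\langle f_i,g_j\rangle| .$$
Let $P_i=f_if_i^\top/|f_i|$ and $Q_j=g_jg_j^\top/|g_j|$, with the value zero at a zero vector. Note that $|P_i|=|f_i|$ and $|Q_j|=|g_j|$. Cauchy–Schwarz and expansion give
$$(k\tau d)^2\le\Big(\sum_\Omega|f_i||g_j|\Big)\Big(\sum_\Omega\langle P_i,Q_j\rangle\Big)\le2dk\Big(\frac dn\Big\langle\sum_iP_i,\sum_jQ_j\Big\rangle+\lambda dk\Big).$$
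The Gram matrix of the $f_i$ is a projection of rank $k$. Therefore
$$\Big|\sum_iP_i\Big|^2\le\sum_{i,i'}|\langle f_i,f_{i'}\rangle|\le n\sqrt k,$$
and the same bound holds for $\sum_jQ_j$. It follows that $\tau^2\le2(k^{-1/2}+\lambda)$. For $\lambda\le\tau^2/4$, this gives $k\le16/\tau^4$.

*Step 2: rounding.* Let $u$ be one of these left singular vectors, and let $N$ be a positive integer. The set $S=\{i:|u_i|>N/\sqrt n\}$ has at most $n/N^2$ elements. The rows of $A$ indexed by $S$ have operator norm at most $(1/N+\lambda)d$, and hence so do those of $W$. The singular vector equation then gives $|u_S|\le(1/N+\lambda)/\tau$.

Set the entries in $S$ to zero, and round the others to multiples of $1/(N\sqrt n)$. The new vector takes at most $2N^2+1$ values and is within $(1/N+\lambda)/\tau+1/N$ of $u$. Treat the right singular vectors in the same way, and substitute the rounded vectors into the truncated singular value decomposition. For $N$ large and $\lambda$ small in terms of $\tau$, the resulting matrix $\tilde W$ satisfies $\|W-\tilde W\|\le2\tau d$.

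*Step 3: enumeration.* Give two vertices on the same side the same type if all rounded vectors, for all label pairs, agree on them. There are $O_q(1)$ types. For each possible table of label counts within the types, put one labeling with that table on the list.

Define $\tilde c_i(z)=\sum_j\tilde W^{z_iz_j}_{ij}$ for rows, and symmetrically for columns. The multiset of values $\tilde c_v(z)$ depends only on the table of $z$. On each side, the triangle inequality over the $q^2$ label pairs gives
$$|c(z)-\tilde c(z)|\le2q^2\tau d\sqrt n .$$
So for any labeling, at most $\gamma n/2$ vertices in total have $|c_v-\tilde c_v|>\gamma d/2$. Applying this to $z^*$ and to the listed labeling with the same table proves the lemma. ∎

The following rigidity statement is where the threshold enters. It concerns all row–column pairs, whether observed or not.

**Lemma 5.** *For every $B\ge1$ there is $D_B\ge1$ with the following property. Let $0<\eta\le1/D_B$, and say that $i$ and $j$ agree if $|z_iz_j^\top-L_{ij}|\le\eta$. Let $\mathcal I'\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal J$ be nonempty sets of light vertices with $|z_v|\le B$. Suppose every vertex in either set agrees with at least $(1+\delta)n/2$ vertices in the other. Then some $G$ with $\chi(G)\le D_B$ satisfies*
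$$|z_v-x_v^G|\le D_B\,\eta\qquad\text{for all }v\in\mathcal I'\cup\mathcal J'.$$

**Proof of Lemma 5:** Below, $C$ denotes constants that may depend on $B$ but not on $\eta$.

*Step 1: finding a basis.* Start with $S_0=\mathcal I'$, which has at least $n/2$ elements. For $l=1,\dots,r$, we construct a set $S_l\subseteq S_{l-1}$ and vectors $p_l,q_l\in\mathbb R^r$.

Choose a unit vector $h$ orthogonal to $p_1,\dots,p_{l-1}$. Each member of $S_{l-1}$ agrees with at least $(1/2-2s)n\ge n/3$ columns $j\in\mathcal J'$ that have $|x_jh|\ge\kappa$. Some such $j$ therefore agrees with at least a third of $S_{l-1}$. Let $S_l$ be the members of $S_{l-1}$ that agree with this $j$. Let $p_l$ be a row of the matrix $x_j$ with $|\langle p_l,h\rangle|\ge\kappa/\sqrt m$, and let $q_l$ be the corresponding row of $z_j$.

The final set $S=S_r$ has $|S|\ge3^{-r}n/2>2sn$. Let $P$ and $Q$ have columns $p_l$ and $q_l$. By Gram–Schmidt, $|\det P|\ge(\kappa/\sqrt m)^r$. Since $\|P\|\le\sqrt r$, it follows that $\|P^{-1}\|\le C$.

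For $i\in S$ we have $|z_iQ-x_iP|\le\sqrt r\,\eta$. Thus $M=QP^{-1}$ satisfies
$$\|M\|\le C,\qquad|z_iM-x_i|\le C\eta\quad(i\in S).$$
For any unit $h$, some $i\in S$ has $\kappa\le|x_ih|\le B|Mh|+C\eta$. If $D_B$ is large enough, this forces $|Mh|\ge\kappa/(2B)$. Hence $G=M^{-1}$ exists, $\chi(G)\le C$, and $|z_i-x_i^G|\le C\eta$ on $S$.

*Step 2: a propagation rule.* Suppose $v\in\mathcal I'\cup\mathcal J'$ agrees with more than $2sn$ vertices $w$ that have $|z_w-x_w^G|\le t$, where $t\ge\eta$. We claim that $|z_v-x_v^G|\le Ct$. For a column $v=j$ and such a row $w=i$,
$$x_iG(z_j-x_j^G)^\top=(x_i^G-z_i)z_j^\top+(z_iz_j^\top-L_{ij})$$
has norm at most $Bt+\eta$. Lemma 1 and the bound on $\chi(G)$ give the claim. The case of a row is symmetric.

*Step 3: reaching every vertex.* Let $\mathcal J_1$ consist of the columns in $\mathcal J'$ that agree with more than $2sn$ members of $S$. Counting agreeing pairs gives
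$$|S|(1+\delta)n/2\le|S||\mathcal J_1|+2sn^2 .$$
Since $2sn^2/|S|\le\delta n/10$, we get $|\mathcal J_1|\ge n/2$.

Now apply Step 2 three times. It first covers $\mathcal J_1$. It then covers $\mathcal I'$, because each row in $\mathcal I'$ agrees with at least $\delta n/2>2sn$ columns of $\mathcal J_1$. It finally covers $\mathcal J'$, because each column in $\mathcal J'$ agrees with more than $2sn$ rows of $\mathcal I'$. Each application loses only a constant factor. ∎

**Lemma 6.** *For every $\Gamma\ge1$ there is $K_\Gamma\ge1$ with the following property. Let $0<\theta\le1/K_\Gamma$, and let $\lambda$ be small enough in terms of $\Gamma$ and $\theta$. Suppose $y$ is $(G,\varepsilon,\gamma n)$-accurate, with $\chi(G)\le\Gamma$ and $0<\varepsilon\le1$. Then $z=\mathrm{Search}(y,\varepsilon,\Gamma,\theta)$ is $(G',K_\Gamma\theta\varepsilon,\delta n/4)$-accurate for some $G'$ with*
$$\chi(G')\le\min\{K_\Gamma,\ \chi(G)+3\varepsilon/\kappa\}.$$

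**Proof of Lemma 6:** Set $K_\Gamma=8\Gamma D_{3\Gamma}$. Call $v$ good if it is light and $|y_v-x_v^G|\le\varepsilon$. At most $2\gamma n$ vertices are not good.

*Step 1: the output is mostly consistent.* Choose a candidate $z^*$ with $|z_v^*-x_v^G|\le\theta\varepsilon$ at every good vertex. An honest edge between good vertices accepts $z^*$, because its residual is at most $2\Gamma\theta\varepsilon+\theta^2\varepsilon^2\le3\Gamma\theta\varepsilon$.

By Lemma 2(a), for small $\lambda$, at most $\gamma n$ vertices have more than $3\gamma d$ neighbors that are not good. Hence all but $3\gamma n$ vertices satisfy
$$c_v(z^*)\ge(1-\lambda-\alpha-3\gamma)d\ge(3/4+\gamma)d .$$
By Lemma 4, all but $4\gamma n$ vertices are consistent under the output $z$. Each consistent vertex has at least $(1/2+\delta)d$ honest edges that accept $z$.

*Step 2: passing to unobserved pairs.* For good $v$, put $\xi_v=(z_v-x_v^G)/\varepsilon$. Then $|\xi_v|\le2$, $|x_v^G|\le\Gamma$, and $|z_v|\le3\Gamma$. For good $i$ and $j$,
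$$\frac{z_iz_j^\top-L_{ij}}{\varepsilon}=\xi_i(x_j^G)^\top+x_i^G\xi_j^\top+\varepsilon\,\xi_i\xi_j^\top.\tag{1}$$
Partition the good vertices on each side into classes within which both $x_v^G$ and $\xi_v$ vary by at most $\theta$. Put the remaining vertices of that side in one more class. The number of classes is bounded in terms of $\Gamma$ and $\theta$, independently of $\varepsilon$ and $n$. For small $\lambda$, all but $\gamma n$ vertices therefore satisfy the conclusion of Lemma 2(b).

Let $\mathcal I'\cup\mathcal J'$ consist of the vertices that are good, are consistent, and satisfy that conclusion. At most $7\gamma n\le\delta n/4$ vertices are omitted.

For $v\in\mathcal I'\cup\mathcal J'$, let $S_v$ be the union of the good classes that $v$ reaches by an honest accepting edge. Apply Lemma 2(b) to $S_v$ together with the class that is not good. This yields $|S_v|\ge(1/2+\delta-3\gamma)n$.

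Replacing one endpoint in (1) by a vertex of the same class changes the right side by at most $(4+\Gamma)\theta\le5\Gamma\theta$. So $v$ agrees with every vertex of $S_v$ at tolerance $\eta=8\Gamma\theta\varepsilon$. At least $(1/2+\delta-10\gamma)n\ge(1+\delta)n/2$ of those vertices lie in $\mathcal I'\cup\mathcal J'$.

*Step 3: applying rigidity.* Since $\eta\le1/D_{3\Gamma}$, Lemma 5 provides $G'$ with $\chi(G')\le K_\Gamma$ and
$$|z_v-x_v^{G'}|\le K_\Gamma\theta\varepsilon\le\varepsilon\qquad(v\in\mathcal I'\cup\mathcal J').$$
On the same vertices, $|x_v^{G'}-x_v^G|\le3\varepsilon$. Applying Lemma 1 to $\mathcal I'$ and to $\mathcal J'$ bounds both $\|G'-G\|$ and $\|G'^{-\top}-G^{-\top}\|$ by $3\varepsilon/\kappa$. ∎

We now turn to the four theorems.

**Proof of Theorem 1:** Draw independent uniform signs $\omega_v$, and let $L'_{ij}=\omega_i\omega_jL_{ij}$. On each edge, let an independent fair coin choose $Y_{ij}$ from $L_{ij}$ and $L'_{ij}$. By symmetry of the Gaussian distribution, $(L,L',Y)$ has the same law as $(L',L,Y)$.

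Given $\omega_v$, the edges at $v$ are corrupted independently with probability $1/4$. Hoeffding's inequality and a union bound show that the budget $(1/4+\delta)d$ is respected with probability $1-o(1)$. On the complementary event the adversary corrupts nothing, which changes all probabilities by $o(1)$.

We have $|L'|=|L|$ and
$$|L-L'|^2=2|L|^2-2\sum_{i,j}\omega_i\omega_jL_{ij}^2 .$$
The last sum has second moment $O(n^2)$, while $|L|^2/n^2\to r$ in probability. Hence $|L-L'|\ge|L|$ with probability $1-o(1)$. The events $|\hat L-L|<|L|/2$ and $|\hat L-L'|<|L'|/2$ have equal probability, and they occur together with probability $o(1)$. Each thus has probability at most $1/2+o(1)$. ∎

**Proof of Theorem 2:** Choose the constants in the order
$$\Gamma=K_1+1,\qquad\varepsilon_0=\frac{\kappa}{6\Gamma},\qquad\theta_0=\frac{\varepsilon_0}{K_1C_\Gamma},\qquad\theta=\frac1{2K_\Gamma C_\Gamma}.$$
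Then take $\lambda\le\gamma$ small enough for Lemma 6 with both $(1,\theta_0)$ and $(\Gamma,\theta)$. We claim that $y(t)$ is $(G_t,\varepsilon_t,\gamma n)$-accurate for some $G_t$ with
$$\chi(G_t)\le K_1+\frac3\kappa\sum_{t'<t}\varepsilon_{t'}\le\Gamma .$$

The zero assignment is $(I,1,0)$-accurate. By Lemma 6, the first search is $(G_0,\varepsilon_0/C_\Gamma,\delta n/4)$-accurate with $\chi(G_0)\le K_1$. Lemma 3 then gives the claim for $t=0$, since $\delta/32\le\gamma$.

If the claim holds at $t$, Lemma 6 makes the next search $(G_{t+1},\varepsilon_{t+1}/C_\Gamma,\delta n/4)$-accurate, with the required bound on $\chi(G_{t+1})$. Lemma 3 completes the induction.

Let $\ell=\lceil\log_2n\rceil$, and let $T$ be the least nonnegative integer with
$$e:=C_\Gamma^{\ell+1}\varepsilon_T\le\frac{\kappa\zeta}{3\Gamma}.$$
Then $T=O(\log(n/\zeta))$, and Lemma 3 applies throughout the finishing phase. After $\ell$ trimmed fits, the number of inaccurate light vertices is at most $\gamma n/8^\ell<1$. The last fit therefore gives $|\hat x_v-x_v^{G_T}|\le e|x_v|$ at every vertex. Consequently,
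$$|\hat L_{ij}-L_{ij}|\le(2\Gamma e+e^2)|x_i||x_j|\le\zeta|x_i||x_j| .$$
The running time follows from Lemma 4 and Remark 1. ∎

**Proof of Theorem 3:** Let $s=\delta3^{-r}/40$. Rescale the factors so that $\mathbf P(|x|>1)\le s/8$ under both distributions.

For each distribution, $\sup_{|h|=1}\mathbf P(|xh|<\kappa)\to0$ as $\kappa\to0$. Otherwise there would be unit vectors $h_k\to h$ and numbers $\kappa_k\to0$ with $\mathbf P(|xh_k|<\kappa_k)$ bounded away from zero. The reverse Fatou lemma would then give $\mathbf P(xh=0)>0$. We may therefore fix $\kappa$ so that each set
$$\{x:|x|>1\text{ or }|xh|<\kappa\},\qquad|h|=1,$$
has probability at most $s/4$.

These sets have VC dimension $O(r^2)$, because $|xh|^2$ is linear in $x^\top x$. Condition on a graph whose degrees lie in $[d/2,2d]$. For large $d$, the Vapnik–Chervonenkis inequality [28] shows that all these sets have empirical frequency at most $s/2$ in a given neighborhood, except with probability $e^{-cs^2d}$ for an absolute $c>0$.

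By a union bound, the factors are $(s,\kappa)$-spread with probability $1-O(1/n)$ when $d\ge C\log n$. Increasing $C$ gives the expansion required by Theorem 2. ∎

**Proof of Theorem 4:** Write $u_i$ for the rows of $U$ and $u_j$ for the rows of $V$, both viewed as column vectors. Thus $L_{ij}=u_i^\top\Theta u_j$. Let $R=C_0(r+\log n)$ for a large absolute constant $C_0$. Call a family $(u_w)$ indexed by one side **regular** if, for every vertex $v$ on the other side:

- (R1) $|u_w|^2\le R$ for all $w$, and $\sum_wu_wu_w^\top\preceq2nI$;
- (R2) $\sum_{w\in\mathcal N_v}u_wu_w^\top\succeq0.9\,dI$;
- (R3) the Gram matrix of the matrices $u_wu_w^\top-I$, $w\in\mathcal N_v$, is $\preceq3dI$.

*Step 1: a good event.* With probability $1-O(1/n)$, the graph is a $(d,\lambda)$-expander with $\lambda\le0.01$ and $\lambda R\le0.1$. Condition on such a graph.

The singular values of a standard Gaussian $N\times r$ matrix with $N\ge r$ lie within $\sqrt r+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ [28]. Together with Gaussian norm bounds and a union bound, this gives (R1) and (R2).

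For (R3), let $\xi_w=\mathrm{vec}(u_wu_w^\top-I)\,\mathbf 1\{|u_w|^2\le R\}$. Then $|\xi_w|^2\le2R^2$. Also $\mathbf E\,\xi_w\xi_w^\top\preceq2I$, since $\mathrm{Var}(u^\top Mu)\le2|M|^2$ for standard Gaussian $u$. The matrix Chernoff inequality [27] gives
$$\mathbf P\Big(\Big\|\sum_{w\in\mathcal N_v}\xi_w\xi_w^\top\Big\|>3d\Big)\le r^2e^{-cd/R^2}.$$
Under (R1), this norm equals the norm of the Gram matrix in (R3). Both families are therefore regular with probability $1-O(1/n)$. The rest of the proof is deterministic.

*Step 2: the program.* Introduce variables $a_i,b_j\in\mathbb R^r$, and scalar variables $e_{ij},g_{ij}$ for $(i,j)\in\Omega$. Require that $(b_j)$ be regular, that the $e_{ij}$ sum to at most $d/50$ at each vertex, and that
$$e_{ij}^2=e_{ij},\qquad g_{ij}^2\le\sigma^2,\qquad(1-e_{ij})\big(Y_{ij}-\langle a_i,b_j\rangle-g_{ij}\big)=0 .$$
Encode each scalar or matrix inequality $P\succeq0$ as an equation $P=SS^\top$ in fresh variables $S$.

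The program seeks a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most 8. It must satisfy $\tilde{\mathbf E}1=1$, be nonnegative on squares, and vanish on multiples of the constraint equations. This is a semidefinite feasibility problem of size $n^{O(1)}$. It is feasible: evaluate at $a_i=\Theta^\top u_i$ and $b_j=u_j$, with $e$ the indicator of $F$ and $g$ the noise on honest edges and zero on $F$. The output is
$$\hat L_{ij}=\tilde{\mathbf E}\langle a_i,b_j\rangle .$$

Below, $p\preccurlyeq p'$ means that $p'-p$ is a sum of squares and multiples of constraint equations, with every term of degree at most 8. This implies $\tilde{\mathbf E}p\le\tilde{\mathbf E}p'$.

*Step 3: splitting the error.* The matrix $\sum_iu_iu_i^\top$ is invertible by (R2). Define the polynomials
$$H=\Big(\sum_ia_iu_i^\top\Big)\Big(\sum_iu_iu_i^\top\Big)^{-1},\qquad\bar a_i=a_i-Hu_i,\qquad\bar b_j=\Theta u_j-H^\top b_j,$$
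$$X_{ij}=\langle\bar a_i,b_j\rangle,\qquad Z_{ij}=\langle u_i,\bar b_j\rangle,\qquad\Phi=\sum_i|\bar a_i|^2+\sum_j|\bar b_j|^2 .$$
Here $\bar a_i$ has degree at most 1, while $\bar b_j$, $X_{ij}$ and $Z_{ij}$ have degree at most 2. Direct substitution and the identity $\sum_i\bar a_iu_i^\top=0$ give
$$\langle a_i,b_j\rangle-L_{ij}=X_{ij}-Z_{ij},\qquad\sum_{i,j}X_{ij}Z_{ij}=0.\tag{2}$$

*Step 4: the sample sees the error.* We have $X_{ij}Z_{ij}=\langle\bar a_iu_i^\top,b_j\bar b_j^\top\rangle$. By (2), expansion, and (R1),
$$2\sum_\Omega X_{ij}Z_{ij}=2\sum_{i,j}\Big(A_{ij}-\frac dn\Big)X_{ij}Z_{ij}\preccurlyeq\lambda d\Big(\sum_i|\bar a_i|^2|u_i|^2+\sum_j|b_j|^2|\bar b_j|^2\Big)\preccurlyeq0.1\,d\Phi .$$
The first inequality is a positive semidefinite quadratic form in polynomials of degree at most 3, and hence a sum of squares. Applying (R2) to both $(b_j)$ and $(u_i)$ now yields
$$0.8\,d\Phi\preccurlyeq\sum_\Omega(X_{ij}-Z_{ij})^2.\tag{3}$$

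*Step 5: the discarded edges cannot hold the error.* Let $f_{ij}=1$ on $F$ and $f_{ij}=e_{ij}$ on the other edges. Then $f_{ij}^2=f_{ij}$ modulo the constraints, and the sum of the $f_{ij}$ at any vertex is $\preccurlyeq d/25$. For a row $i$, set
$$M_i=\frac1d\sum_{j\in\mathcal N_i}f_{ij}(b_jb_j^\top-I).$$
Condition (R3) gives $|M_i|^2\preccurlyeq(3/d)\sum_jf_{ij}^2\preccurlyeq0.12$, using terms of degree at most 6. By Lagrange's identity,
$$|M_i\bar a_i|^2\preccurlyeq|M_i|^2|\bar a_i|^2\preccurlyeq0.12\,|\bar a_i|^2 .$$
Expanding the sum of squares $|0.35\,\bar a_i-M_i\bar a_i|^2$ then gives $\bar a_i^\top M_i\bar a_i\preccurlyeq0.35\,|\bar a_i|^2$. Hence
$$\sum_{j\in\mathcal N_i}f_{ij}X_{ij}^2=d\,\bar a_i^\top M_i\bar a_i+|\bar a_i|^2\sum_{j\in\mathcal N_i}f_{ij}\preccurlyeq0.39\,d\,|\bar a_i|^2 .$$
The same argument at a column $j$, with $(u_i)$ and $\bar b_j$ in place of $(b_j)$ and $\bar a_i$, gives $\sum_{i\in\mathcal N_j}f_{ij}Z_{ij}^2\preccurlyeq0.39\,d\,|\bar b_j|^2$.

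On an honest edge, the constraints and (2) imply
$$(1-f_{ij})(X_{ij}-Z_{ij})^2=(1-f_{ij})(Y_{ij}-L_{ij}-g_{ij})^2\preccurlyeq4\sigma^2 .$$
On a corrupted edge the left side is zero. Moreover, $f_{ij}(X_{ij}-Z_{ij})^2\preccurlyeq2f_{ij}(X_{ij}^2+Z_{ij}^2)$. Summing over the at most $2nd$ edges gives
$$\sum_\Omega(X_{ij}-Z_{ij})^2\preccurlyeq0.78\,d\Phi+8\sigma^2nd.\tag{4}$$

*Step 6: conclusion.* Inequalities (3) and (4) give $\tilde{\mathbf E}\Phi\le400\sigma^2n$. Nonnegativity on squares implies $(\tilde{\mathbf E}p)^2\le\tilde{\mathbf E}p^2$ for quadratic $p$. Together with (2) and (R1), this shows that
$$|\hat L-L|^2\le\tilde{\mathbf E}\sum_{i,j}(X_{ij}^2+Z_{ij}^2)\le2n\,\tilde{\mathbf E}\Phi\le800\,\sigma^2n^2\le(30\,\sigma n)^2.\qquad∎$$
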